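\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Direct Convergence Proof for Asynchronous Power Dispatch in
Multi-Microgrid Systems with Bounded, Activation-Independent Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asynchronous dispatch lets a group of microgrids minimize their total
generation cost without waiting for one another. Wang, Mei, Liu, Yi and Cao
proposed such an algorithm for quadratic costs on a connected graph, and
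derived its almost sure convergence from averaged-operator theory and the
ARock theorem. This paper gives a short, self-contained proof for the whole of
their step-size range. We work in the model of the ARock theorem: delays are
bounded, and the active microgrid is uniform given the past and the current
delays. The relaxation parameters may be constant, or may vary provided that
their sum diverges. The proof consists of one completed square, one comparison
of quadratic forms and one telescoping sum. Beyond linear algebra, it uses only
the KKT conditions and the supermartingale convergence theorem. The comparison
also supplies a step missing from the original argument, since the blocks of
different microgrids are not orthogonal in the metric used there.
\end{abstract}

\begin{IEEEkeywords}
Asynchronous algorithm, economic dispatch, microgrids, bounded delay, almost
sure convergence.
\end{IEEEkeywords}

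\section{Introduction}

Interconnected microgrids (MGs) can share their load at minimum cost by
exchanging price estimates over a communication network. Their clocks differ
and their messages arrive late, so each MG has to act on outdated data. Wang,
Mei, Liu, Yi and Cao \cite{wang} designed an asynchronous distributed algorithm
for power dispatch (ASDPD) for this setting. Their main result,
\cite[Theorem~3]{wang}, asserts almost sure convergence to a primal-dual
optimum under an explicit bound on the relaxation parameter. This paper
concerns the proof of that result.

ASDPD is a randomized, delayed version of a primal-dual iteration of
Condat--V\~u type \cite{condat,vu}, whose natural metric couples neighboring
agents. Related work falls into two groups. The first keeps such a metric and
invokes or adapts the ARock theory of Peng, Xu, Yan and Yin \cite{arock}. It
includes \cite{wang}, as well as work on consensus optimization \cite{wu} and
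on generalized Nash equilibria \cite{yiasync,cenedese}. ARock itself has been
extended to unbounded delays \cite{hannah} and reanalyzed through sequence
inequalities \cite{feyz}. The second group changes the iteration so that the
metric becomes block diagonal \cite{latafat}. A recent asynchronous energy
management scheme uses an update of this kind \cite{zhang}. These results
concern algorithms other than ASDPD.

The only earlier proof for ASDPD that we know is the one in \cite{wang}, and it
has two drawbacks. First, it rests on a long chain of results. The update is
factored into a resolvent and a forward step, each factor is shown to be
averaged by \cite{yisync}, and the factors are composed by \cite{cy}. A
nonexpansive operator is then extracted and passed to the ARock theorem, whose
proof constructs a further metric on tuples of past iterates. Second, the last
link is incomplete. The quoted ARock bound is for mutually orthogonal blocks,
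whereas the operator is shown to be nonexpansive in a metric in which the
blocks are not orthogonal. For such metrics, \cite[Section~1.3]{arock} calls
for a change of step size and estimates the relevant constant by the condition
number.

We prove the theorem directly from the update formulas. The contributions are
the following.
\begin{itemize}
\item The operator theory is replaced by one elementary lemma, and the ARock
theorem by a sum of one-step estimates. No result of \cite{wang} or
\cite{arock} is assumed.
\item We show that the lack of orthogonality costs nothing under the parameter
conditions of \cite{wang}. It is absorbed by an explicit diagonal correction to
the metric, on every connected graph with at least two nodes.
\item We cover every relaxation sequence in the range of \cite{wang} whose sum
diverges, and the upper endpoint of that range as well.
\end{itemize}
As in the ARock theorem on which \cite{wang} relies, the delays are bounded and
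the active MG is drawn independently of them and of the past; see
Assumption~\ref{as:delay} and Remark~\ref{rem:model}. Several steps use known
ideas, which are credited in Remark~\ref{rem:credit}.

Section II collects notation and elementary facts. Section III recalls the
problem and the algorithm. Section IV contains the proof, and Section V
concludes.

\section{Notations and Preliminaries}

\textit{Notations}: The MGs are indexed by $\mathcal N=\{1,\dots,n\}$, with
$n\ge2$. Their communication graph is simple, undirected and connected, with
adjacency matrix $A$ and Laplacian $L$. The largest eigenvalue of $L$ is
$\lambda$, written $\sigma_{\max}$ in \cite{wang}. The all-ones vector is
$\one$, so $L$ has kernel $\R\one$ and range $\one^\perp$. We write $e_i$ for
the $i$th unit vector and $\|\cdot\|$ for the Euclidean or spectral norm. For
$G\succ0$, let $\langle u,v\rangle_G=u^\T Gv$ and $\|u\|_G^2=u^\T Gu$.

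\textit{Preliminaries}: Let $\mathcal P_\Omega$ be the projection onto a closed
convex set $\Omega$. The normal cone $N_\Omega(q)$ is
$\{v: v^\T(q'-q)\le0\ \forall q'\in\Omega\}$ if $q\in\Omega$, and is empty
otherwise. Then $q=\mathcal P_\Omega(r)$ if and only if
$r-q\in N_\Omega(q)$. Adding two defining inequalities gives
\begin{equation}\label{eq:cone}
(v-v')^\T(q-q')\ge0,\quad v\in N_\Omega(q),\ v'\in N_\Omega(q').
\end{equation}

We need two standard bounds on the graph:
\begin{equation}\label{eq:graph}
\|A\|\le\lambda-1,\qquad
\lambda\ge\frac{4(n-1)}{n}\ge\frac{4n}{n+2}.
\end{equation}
Both follow by dropping edges from the sum
$u^\T Lu=\sum_{\{i,j\}\text{ edge}}(u_i-u_j)^2$. The star at a node of maximum
degree $d_{\max}$ has Laplacian eigenvalue $d_{\max}+1$, so
$\|A\|\le d_{\max}\le\lambda-1$ (cf.\ \cite{grone}). A proper coloring
$u\in\{\pm1\}^n$ of a spanning tree gives $n\lambda\ge u^\T Lu\ge4(n-1)$.

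Two textbook theorems are used. For a differentiable convex objective and
affine constraints, the KKT conditions characterize primal-dual optimality, and
every minimizer has a multiplier \cite[Chapter~5]{boyd}. A supermartingale that
is bounded below by an integrable random variable converges almost surely
(a.s.) to a finite limit \cite[Chapter~11]{williams}.

\section{Distributed Asynchronous Algorithm}

This section restates the problem and the algorithm of \cite{wang} in vector
form.

\subsection{Economic dispatch model}

MG $i$ has demand $P_i^d$, generation $P_i^g$ and cost coefficients $a_i>0$ and
$b_i$. With $\Omega=\prod_i[\underline P_i^g,\overline P_i^g]$, the dispatch
problem is
\begin{equation}\label{eq:problem}
\begin{aligned}
\min_{P^g\in\Omega}\quad
& f(P^g)=\sum_{i\in\mathcal N}\Big(\tfrac12a_i(P_i^g)^2+b_iP_i^g\Big)\\
\text{s.t.}\quad & \one^\T(P^g-P^d)=0 .
\end{aligned}
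\end{equation}
Let $a_{\min}$ and $a_{\max}$ be the smallest and largest $a_i$.

\begin{assumption}\label{as:feasible}
Problem \eqref{eq:problem} is feasible.
\end{assumption}

\subsection{Asynchronous algorithm}

MG $i$ also stores a multiplier estimate $\mu_i$ and an auxiliary variable
$z_i$. For $w=(\mu,z,P^g)\in\R^{3n}$ and step sizes
$\sigma_\mu,\sigma_z,\sigma_g>0$, define
$\tilde w=(\tilde\mu,\tilde z,\tilde P^g)$ as in \cite[(6)]{wang}:
\begin{subequations}\label{eq:update}
\begin{align}
\tilde\mu&=\mu+\sigma_\mu(-L\mu+Lz+P^g-P^d),\\
\tilde z&=z-\sigma_zL(2\tilde\mu-\mu),\\
\tilde P^g&=\mathcal P_\Omega\big(P^g-\sigma_g(\nabla f(P^g)+2\tilde\mu-\mu)\big).
\end{align}
\end{subequations}
The residual $\mathcal S(w)=w-\tilde w$ is continuous in $w$.

Let $E_i$ be the matrix that keeps the block $(\mu_i,z_i,P_i^g)$ of $w$ and
sets the other coordinates to zero. At the $k$th update of the network, one MG
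$i_k$ is active, and it sees block $j$ with an integer delay $\tau_j^k\ge0$.
Fix any $w_0$ and put $w_k=w_0$ for $k<0$. We take ASDPD in the form
\begin{equation}\label{eq:asdpd}
w_{k+1}=w_k-\eta_kE_{i_k}\mathcal S(\hat w_k),\quad
\hat w_k=\sum_{j\in\mathcal N}E_jw_{k-\tau_j^k},
\end{equation}
with deterministic relaxation parameters $\eta_k>0$.

\begin{remark}
Recursion \eqref{eq:asdpd} is \cite[(24)]{wang}, the form for which convergence
is argued there. That paper reaches it from the agent-level description through
the identity $E_{i_k}(\hat w_k-w_k)=0$. Our analysis of \eqref{eq:asdpd} does
not require this identity.
\end{remark}

\section{Optimality and Convergence Analysis}

We first estimate the residual, then identify its zeros, and finally sum the
estimates along \eqref{eq:asdpd}. The parameter conditions are those of
\cite[Theorem~3]{wang}:
\begin{equation}\label{eq:param}
\zeta=\min\Big\{\frac1{\lambda^2},\frac{a_{\min}}{a_{\max}^2}\Big\},\quad
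\kappa>\frac1{2\zeta},\quad \Phi\succeq\kappa I,
\end{equation}
where
\[
\Phi=\begin{bmatrix}
\sigma_\mu^{-1}I&L&I\\ L&\sigma_z^{-1}I&0\\ I&0&\sigma_g^{-1}I
\end{bmatrix}.
\]
They imply $1/\zeta\ge\max\{\lambda^2,a_{\max}\}$ and
$\sigma_z^{-1}\ge\kappa>\lambda^2/2$.

\subsection{Algorithm reformulation}

The mean of $z$ has no influence on $\mu$ or $P^g$, so we remove it. Let
\[
\Pi(\mu,z,P^g)=\big(\mu,\ z-\tfrac1n\one\one^\T z,\ P^g\big).
\]
The residual depends on $z$ only through $Lz$, and its $z$-component lies in
the range of $L$. Hence
\begin{equation}\label{eq:center}
\mathcal S(\Pi w)=\mathcal S(w)=\Pi\mathcal S(w).
\end{equation}
Distances will be measured with $\Phi$, and residuals with the larger matrix
\[
\Psi=\Phi+\tfrac{\lambda}{4}\diag\big((\lambda-1)I,\ \lambda I,\ 0\big).
\]
Let $\kappa'$ be its smallest eigenvalue, and put $\rho=2-1/(2\kappa'\zeta)$.

\begin{lemma}\label{lem:main}
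Under \eqref{eq:param}, the following assertions hold.
\begin{enumerate}
\item If $\mathcal S(w^*)=0$, then for every $w\in\R^{3n}$,
\[
2\langle\mathcal S(w),w-w^*\rangle_\Phi\ge\rho\|\mathcal S(w)\|_\Psi^2 .
\]
\item $\sum_i\|\Pi E_is\|_\Phi^2\le\|s\|_\Psi^2$ for every $s\in\R^{3n}$.
\item $\rho>(4\kappa\zeta-1)/(2\kappa\zeta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In all three parts, write $s=(x,y,p)$ with $x,y,p\in\R^n$.

1) Let $s=\mathcal S(w)$ and $h=w-w^*$. By \eqref{eq:update}, there is
$v\in N_\Omega(\tilde P^g)$ with
\begin{equation}\label{eq:identity}
\Phi s=
\begin{bmatrix}L\mu+P^d\\0\\ \nabla f(P^g)\end{bmatrix}
+\begin{bmatrix}-L\tilde z-\tilde P^g\\ L\tilde\mu\\ \tilde\mu\end{bmatrix}
+\begin{bmatrix}0\\0\\v\end{bmatrix}.
\end{equation}
Subtract the same identity at $w^*$, and multiply by
$(\tilde w-w^*)^\T=(h-s)^\T$. The second vector is a skew-symmetric matrix
applied to $\tilde w$, so it contributes zero. The third contributes a
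nonnegative amount by \eqref{eq:cone}. With
$Q=\diag(L,0,\diag(a_i))\succeq0$, completing the square gives
\[
\langle s,h-s\rangle_\Phi\ge(h-s)^\T Qh\ge-\tfrac14s^\T Qs .
\]
Consequently,
\begin{align*}
2\langle s,h\rangle_\Phi
&\ge2\|s\|_\Phi^2-\tfrac{\lambda}{2}\|x\|^2-\tfrac{a_{\max}}2\|p\|^2\\
&=2\|s\|_\Psi^2-\tfrac{\lambda^2}{2}\big(\|x\|^2+\|y\|^2\big)
  -\tfrac{a_{\max}}2\|p\|^2\\
&\ge2\|s\|_\Psi^2-\tfrac1{2\zeta}\|s\|^2\ \ge\ \rho\|s\|_\Psi^2 .
\end{align*}

2) We have $\Pi E_is=(x_ie_i,\ y_i(e_i-\one/n),\ p_ie_i)$. Since $L\one=0$,
$\|e_i-\one/n\|^2=1-1/n$, and the off-diagonal part of $L$ is $-A$, expanding
gives
\begin{equation}\label{eq:blocks}
\sum_i\|\Pi E_is\|_\Phi^2
=\|s\|_\Phi^2+2x^\T Ay-\frac{\|y\|^2}{n\sigma_z}.
\end{equation}
The first bound in \eqref{eq:graph} and $2\sqrt{\lambda-1}\le\lambda$ yield
\[
2x^\T Ay\le\lambda\sqrt{\lambda-1}\,\|x\|\|y\|
\le\tfrac{\lambda(\lambda-1)}4\|x\|^2+\lambda\|y\|^2 .
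\]
The second bound in \eqref{eq:graph} yields
\[
\lambda\le\frac{\lambda^2}4+\frac{\lambda^2}{2n}
\le\frac{\lambda^2}4+\frac1{n\sigma_z}.
\]
Inserting both into \eqref{eq:blocks} proves the assertion.

3) We must show that $\Psi-\kappa I\succ0$. This matrix is the sum of the
positive semidefinite matrices $\Psi-\Phi$ and $\Phi-\kappa I$, so a vector $s$
in its kernel is in the kernel of both. The first forces $x=y=0$. The top block
row of the second then forces $p=0$.
\end{proof}

\subsection{Optimality of the equilibrium points}

\begin{definition}
The set of centered equilibrium points is
$\mathcal W=\{w:\mathcal S(w)=0,\ \Pi w=w\}$.
\end{definition}

\begin{theorem}\label{th:opt}
Under Assumption~\ref{as:feasible}, $\mathcal W$ is nonempty. Each of its points
has $\mu=\nu\one$ for a scalar $\nu$ such that $(P^g,\nu)$ is primal-dual
optimal for \eqref{eq:problem}.
\end{theorem}

\begin{proof}
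By \eqref{eq:update}, $\mathcal S(w)=0$ means
\[
L\mu=0,\quad Lz=P^d-P^g,\quad -\nabla f(P^g)-\mu\in N_\Omega(P^g).
\]
The first equation says that $\mu=\nu\one$. The second has a solution
$z\perp\one$ exactly when $\one^\T(P^g-P^d)=0$. Thus the points of $\mathcal W$
correspond to the KKT pairs of \eqref{eq:problem}. Such a pair exists, because
the feasible set is nonempty and compact and the constraints are affine.
\end{proof}

\subsection{Convergence of the asynchronous algorithm}

Let $\mathcal F_k$ be the $\sigma$-algebra generated by $i_0,\dots,i_{k-1}$ and
the delay vectors $\tau^0,\dots,\tau^k$. It determines $w_k$ and $\hat w_k$.
Write $\E_k=\E[\,\cdot\mid\mathcal F_k]$.

\begin{assumption}\label{as:delay}
All delays are at most an integer $\chi\ge0$, and
$\Pr(i_k=i\mid\mathcal F_k)=1/n$ for all $i$ and $k$.
\end{assumption}

\begin{theorem}\label{th:conv}
Let Assumptions~\ref{as:feasible} and \ref{as:delay} and conditions
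\eqref{eq:param} hold. Suppose that $\sum_k\eta_k=\infty$ and
\[
0<\eta_k\le\bar\eta:=\frac1{1+2\chi/\sqrt n}\,
\frac{4\kappa\zeta-1}{2\kappa\zeta}.
\]
Then, with probability 1, the iterates of \eqref{eq:asdpd} satisfy
$P_k^g\to P^{g*}$ and $\mu_k\to\nu^*\one$, where $(P^{g*},\nu^*)$ is a
primal-dual optimal solution of \eqref{eq:problem}.
\end{theorem}

\begin{proof}
Fix $w^*\in\mathcal W$ and set
\begin{gather*}
u_k=\Pi w_k,\quad \hat u_k=\Pi\hat w_k,\quad \Delta_k=u_k-u_{k+1},\\
s_k=\mathcal S(\hat u_k),\quad q_k=\tfrac1n\|s_k\|_\Psi^2,\quad
V_k=\|u_k-w^*\|_\Phi^2 .
\end{gather*}
Each of these takes finitely many values, so it is integrable. Put
$c=\chi/\sqrt n$ and $\delta=\rho-(1+2c)\bar\eta$. By assertion 3) of
Lemma~\ref{lem:main}, $\delta>0$.

\textit{Step 1: One update.} By \eqref{eq:center},
$\Delta_k=\eta_k\Pi E_{i_k}s_k$. Assumption~\ref{as:delay} and assertion 2)
give
\begin{equation}\label{eq:moments}
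\E_k\Delta_k=\frac{\eta_k}ns_k,\qquad
\E_k\|\Delta_k\|_\Phi^2\le\eta_k^2q_k .
\end{equation}
Each update changes one block of $w$, so $\hat w_k$ is obtained from $w_k$ by
undoing the updates with indices in
$J_k=\{d\ge0:k-\tau_{i_d}^k\le d<k\}$. Applying $\Pi$,
\begin{equation}\label{eq:delay}
\hat u_k-u_k=\sum_{d\in J_k}\Delta_d,\quad
J_k\subseteq\{k-\chi,\dots,k-1\}.
\end{equation}
Expand $V_{k+1}=\|u_k-w^*-\Delta_k\|_\Phi^2$. Using \eqref{eq:moments},
\eqref{eq:delay} and assertion 1) at $\hat u_k$, we get
\[
\E_kV_{k+1}\le V_k-(\rho-\eta_k)\eta_kq_k
+\frac{2\eta_k}n\sum_{d\in J_k}\langle s_k,\Delta_d\rangle_\Phi .
\]
Since $\Phi\preceq\Psi$, Young's inequality gives
\[
\frac{2\eta_k}n\langle s_k,\Delta_d\rangle_\Phi
\le\frac1{\sqrt n}\big(\eta_k^2q_k+\|\Delta_d\|_\Phi^2\big).
\]
Let $\varepsilon_k=n^{-1/2}\sum_{d=k-\chi}^{k-1}\|\Delta_d\|_\Phi^2$. As
$|J_k|\le\chi$ and $\rho\ge\delta+(1+2c)\eta_k$, we arrive at
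\begin{equation}\label{eq:step}
\E_kV_{k+1}\le V_k-\delta\eta_kq_k-c\eta_k^2q_k+\varepsilon_k .
\end{equation}

\textit{Step 2: Summation.} Each $\Delta_d$ occurs in at most $\chi$ of the
$\varepsilon_k$, and $\Delta_d=0$ for $d<0$. So \eqref{eq:moments} gives
$\sum_{k<K}\E\varepsilon_k\le c\sum_{k<K}\eta_k^2\E q_k$ for every $K$. Taking
expectations in \eqref{eq:step} and summing, we obtain
\begin{equation}\label{eq:sum}
\delta\sum_{k\ge0}\eta_k\E q_k\le V_0 .
\end{equation}
Since $\eta_k\le\bar\eta$, the series $\sum_k\eta_kq_k$,
$\sum_k\|\Delta_k\|_\Phi^2$ and $\sum_k\varepsilon_k$ all have finite
expectation. With $\sum_k\eta_k=\infty$ and \eqref{eq:delay}, this shows
\begin{equation}\label{eq:limits}
\liminf_k\|s_k\|=0,\qquad \hat u_k-u_k\to0\qquad\text{a.s.}
\end{equation}
Moreover, by \eqref{eq:step}, $V_k-\sum_{j<k}\varepsilon_j$ is a
supermartingale bounded below by the integrable variable
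$-\sum_j\varepsilon_j$. Hence $V_k$ converges a.s.

\textit{Step 3: The limit.} The function
$w^*\mapsto\|u_k-w^*\|_\Phi^2-\|w^*\|_\Phi^2$ is affine. Apply Step 2 to
finitely many points of $\mathcal W$ whose affine hull contains $\mathcal W$.
Outside a single null set, \eqref{eq:limits} then holds and $\|u_k-w^*\|_\Phi$
converges for every $w^*\in\mathcal W$.

Fix such an outcome. The sequence $u_k$ is bounded, so along some subsequence
$s_k\to0$ and both $u_k$ and $\hat u_k$ tend to a point $u_\infty$. By
continuity of $\mathcal S$, $u_\infty\in\mathcal W$. Therefore
$\|u_k-u_\infty\|_\Phi$ converges, and its limit must be zero. Since $\Pi$
leaves $\mu$ and $P^g$ unchanged, Theorem~\ref{th:opt} finishes the proof.
\end{proof}

The generation $P^{g*}$ is unique by strict convexity. If the multiplier is not
unique, $\nu^*$ may be random. Because $(4\kappa\zeta-1)/(2\kappa\zeta)>1$, a
constant $\eta_k=\eta\in(0,1]$ is admissible whenever
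$\chi\le\sqrt n(1-\eta)/(2\eta)$. This recovers the delay bound
\cite[(26)]{wang}.

\begin{remark}\label{rem:model}
Theorem~\ref{th:conv} spells out two conditions that \cite{wang} inherits from
the ARock theorem.

The first is $\sum_k\eta_k=\infty$. It holds for constant parameters, and it is
weaker than the positive lower bound on $\eta_k$ required in \cite{arock}. It
cannot simply be omitted. If $\|\mathcal S\|\le M$ on the ball of radius $r$
about $w_0$ and $M\sum_k\eta_k\le r$, then by induction all $w_k$ and
$\hat w_k$ stay in that ball.

The second is that the activation is uniform \emph{conditionally} on the past
and the current delays. Uniform marginals are not enough, since they permit
$i_k=i_0$ for all $k$. The condition holds, for example, if the $i_k$ are
i.i.d.\ uniform and independent of the delays. It is customary, but it is a real
restriction \cite{sun}. In particular, if whichever MG is activated reads its
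own current state together with outdated states of the others, then $\tau^k$
depends on $i_k$. Such a rule is covered neither by the ARock theorem nor by
Theorem~\ref{th:conv}.
\end{remark}

\begin{remark}
Assertion 2) of Lemma~\ref{lem:main} has no counterpart in \cite{wang}. The
ARock bound quoted there uses the fact that the squared norms of the blocks add
up to the squared norm of the vector. This fails for $\Phi$: if $i$ and $j$ are
neighbors and $s=(e_i,e_j,0)$, then
$\sum_l\|E_ls\|_\Phi^2=\|s\|_\Phi^2+2$. The stated range survives because
\eqref{eq:param} gives $1/\zeta\ge\lambda^2$, while completing the square uses
only $1/\zeta\ge\lambda$ on the $\mu$-component and nothing on the
$z$-component. The matrix $\Psi$ spends this margin on the cross term in
\eqref{eq:blocks}. Centering $z$ provides the extra negative term that the
estimate needs on the smallest graphs.
\end{remark}

\begin{remark}\label{rem:credit}
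Identity \eqref{eq:identity} and the KKT computation in Theorem~\ref{th:opt}
appear in \cite{wang}, following \cite{yisync,yiasync}. The form of $\Phi$ is
that of \cite{condat,vu}. The decomposition \eqref{eq:delay} is from
\cite{liu,arock}, and Step 1, including the weight $1/\sqrt n$, follows the
one-step estimate of \cite{arock}. Summing the delayed terms, instead of storing
them in a Lyapunov function, is also done in \cite{avron,feyz}. The
supermartingale in Step 2 is the device of Robbins and Siegmund \cite{rs}.
Step 3 is Opial's argument \cite{opial}, whose stochastic form is developed in
\cite{cp}. What we have not found elsewhere is the choice of $\Psi$ and $\Pi$,
which makes assertions 1) and 2) hold together with no loss in the step size.
\end{remark}

\section{Conclusion}

We have given an elementary proof that ASDPD converges almost surely over the
full step-size range of \cite{wang}, under bounded delays, conditionally uniform
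activation and nonsummable relaxation parameters. One quadratic form bounds both
the progress of a full update and the mean square size of a random block update.
After that, the delays are handled by a telescoping sum. Delays that depend on
the active MG are not treated here.

\end{document}
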